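\documentclass[conference,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\lost}{lost}
\newcommand{\dc}{d_{\mathrm{cov}}}
\newcommand{\Prb}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{Fundamental Limits of Gradient Coding under Arbitrary Straggler Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the stragglers form a uniformly random set, the computation load of approximate gradient coding is governed by one requirement: few data partitions may lose all of their copies~\cite{wls}. This requirement gives a lower bound, the \emph{coverage load} $d$, for every straggler distribution. We determine how far the optimal load can be from it. If at most a fixed fraction of the workers straggle, then for every distribution, with arbitrary correlations, and for every error level including zero, a gradient code of load $(2+o(1))d$ exists. Its failure probability exceeds that of the best placement by at most $1/n$. The constant $2$ is optimal: we give a distribution under which a placement of load $d$ never loses data, while every code of load $(2-\xi)d$ fails with high probability. For exact recovery we also settle the remaining regimes up to constant factors. The largest ratio between the optimal load and $d$ is $\Theta(\log d/\log\log d)$ if decoding must never fail or if the number of stragglers is unrestricted, and $\Theta(\log d)$ if both hold. One random code attains all four bounds.
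\end{abstract}

\section{Introduction}

In distributed gradient descent, a master node needs the sum of $n$ partial gradients, and some of its $n$ workers do not answer in time. Gradient coding~\cite{tandon} protects against these stragglers. Every worker stores several data partitions and sends one linear combination of their gradients. The cost is the \emph{computation load}, the largest number of partitions stored at a worker.

The optimal load is understood for two symmetric straggler models. Exact recovery from every set of $s$ stragglers needs load $s+1$~\cite{tandon}. For a uniformly random set of $s$ stragglers, Wang, Liu and Shroff~\cite{wls} identify the orders $\log n/\log(n/s)$ for exact recovery with high probability and $\log(1/\epsilon)/\log(n/s)$ for error $\epsilon$. These lower bounds all rest on the same observation: a partition whose holders all straggle cannot be recovered. In these models, therefore, keeping the data available is essentially the only cost.

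Stragglers in a real cluster are not symmetric. Machines differ in speed, share racks and switches, and are slowed down by common schedulers. A good placement exploits this structure, and can keep the data available with much less load than the symmetric bounds suggest. However, availability does not imply decodability. A master that receives $g_1+g_2$ and $g_2+g_3$ has heard about all three gradients and still cannot compute their sum. The known optimal codes avoid this by using the symmetry of the model. This leads to the following question.

\emph{For an arbitrary straggler distribution, how much more load is needed to decode the gradient than to keep the data available?}

\subsection{Main Contribution}

Let $d$ be the smallest load of a placement that, with the desired probability, loses at most an $\epsilon$ fraction of the partitions. Any $\epsilon$-approximate gradient code needs load at least $d$. Our main result is that, if at most $\delta n$ workers straggle for a fixed $\delta<1$, then load
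\begin{equation*}
2d+O_\delta\big(\sqrt{d\log d}\big)
\end{equation*}
suffices for every distribution and every $\epsilon\geq0$. The code is sampled from the placement and uses no further knowledge of the distribution. Up to a factor of two, gradient coding thus reduces to replica placement.

We then show that the factor two is necessary. The hard distribution consists of independent stragglers, conditioned on a given placement losing no data and on a bound on their number. Under this distribution, partitions go unrecovered even though they have responding holders, so the lower bound cannot be obtained by counting lost partitions.

Finally, for exact recovery, we determine what happens when decoding must never fail, when almost all workers may straggle, or both. The ratio is then unbounded. TABLE~\ref{tab} lists the results. Each entry is an upper bound for all straggler models together with a matching lower bound for some model.

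\begin{table}[t]
\centering
\caption{Largest Ratio of Optimal Load to Coverage Load $d$}
\label{tab}
\begin{tabular}{|c|c|c|}
\hline
Recovery guarantee & At most $\delta n$ stragglers & Any number of stragglers\\
\hline
with high probability & $2+o(1)$ & $\Theta(\log d/\log\log d)$\\
\hline
always & $\Theta(\log d/\log\log d)$ & $\Theta(\log d)$\\
\hline
\end{tabular}

\smallskip
{\footnotesize The entries are for exact recovery. The upper bound $2+o(1)$ holds for every error $\epsilon$.}
\end{table}

\subsection{Related Literature}

Approximate gradient codes were introduced in~\cite{raviv,charles}. The closest work to ours is~\cite{wls}, from which we take the model, the converse by all-zero columns, and the idea of grouping partitions into batches. Later constructions~\cite{glasgow,demichele} nearly attain the coverage bound for independent, identically distributed stragglers and also limit the damage done by an adversary. Counting surviving copies also underlies the converses for reduced communication~\cite{ye,munim}.

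A second line of work relaxes the symmetry. Jahani-Nezhad and Maddah-Ali~\cite{jahani} allow an arbitrary placement, while requiring recovery from every set of $s$ stragglers. The works~\cite{johri,song} design codes for particular models with unequal straggling probabilities. For a general distribution with at most $\delta n$ stragglers, one can relabel the workers at random and use a code for the uniform model. For exact recovery this gives load $O(\log n)$ even when $d$ is a constant, in which case our load is a constant. We know of no earlier result that compares the optimal load with the coverage load for all distributions.

Several ingredients come from other areas. For exact recovery in the worst case, the coverage load is a form of the load of a quorum system~\cite{naor}. Ramamoorthy and Langberg~\cite{rl} showed that one path between each source and terminal does not suffice to deliver a sum of three sources to three terminals, while two edge-disjoint paths do. Lemma~\ref{lm:three} is a quantitative obstruction of the same kind. Our task is to find it inside every placement of small load. Projective planes were used as placements in~\cite{kadhe}. Giving each item two random choices and checking Hall's condition is the idea of cuckoo hashing~\cite{pagh,fotakis}. Letting one mechanism recover most batches and a second one recover the rest follows raptor codes~\cite{raptor}.

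\section{Preliminaries}

\subsection{Problem Formulation}

As in~\cite{wls}, there are $n$ workers and $n$ partitions with partial gradients $g_1,\dots,g_n$. A gradient code is a matrix $A\in\mathbb{R}^{n\times n}$. Worker $i$ \emph{stores} partition $j$ if $A_{ij}\neq0$, and it sends $\sum_jA_{ij}g_j$. The computation load $\kappa(A)$ is the largest number of nonzero entries in a row. Let $S$ be the set of responding workers and $A_S$ the corresponding row submatrix. The recovery error is
\begin{equation*}
\err(A_S)=\min_u\|A_S^Tu-1_n\|^2 .
\end{equation*}
We write $\lost(A_S)$ for the number of all-zero columns of $A_S$. It depends only on the nonzero pattern of $A$, which we call a \emph{placement}.

\begin{definition}
\emph{(Straggler model)} A straggler model is a probability distribution $\mu$ of a nonempty set $S\subseteq[n]$. It is $\delta$-bounded if $|S|\geq(1-\delta)n$ with probability one.
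\end{definition}

\begin{definition}
\emph{(Optimal load and coverage load)} For an error $\epsilon\geq0$ and a failure probability $\eta\geq0$, let
\begin{align*}
d^*(\mu,\epsilon,\eta)&=\min\{\kappa(A):\Prb_{S\sim\mu}[\err(A_S)>\epsilon n]\leq\eta\},\\
\dc(\mu,\epsilon,\eta)&=\min\{\kappa(B):\Prb_{S\sim\mu}[\lost(B_S)>\epsilon n]\leq\eta\}.
\end{align*}
\end{definition}

Since $\err(A_S)\geq\lost(A_S)$, we always have
\begin{equation*}
d^*(\mu,\epsilon,\eta)\geq\dc(\mu,\epsilon,\eta).
\end{equation*}
The setting of~\cite{wls} is the uniform distribution on sets of size $n-s$, with $\eta=o(1)$. The choice $\eta=0$ asks for recovery from every set in the support of $\mu$, which may be any family of sets.

\subsection{Main Results}

\begin{theorem}\label{thm:main1}
Fix $\delta\in(0,1)$. Let $\mu$ be any $\delta$-bounded model, let $\epsilon,\eta\geq0$, and let $d=\max\{2,\dc(\mu,\epsilon,\eta)\}$. Then
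\begin{equation*}
d^*(\mu,\epsilon,\eta+1/n)\leq 2d+O_\delta\big(\sqrt{d\log d}\big).
\end{equation*}
Conversely, for every $\xi\in(0,1)$ and infinitely many $d$, there are $\delta$-bounded models $\mu_n$ with $n\to\infty$ and $\dc(\mu_n,0,0)\leq d$ for which every code of load at most $(2-\xi)d$ has error larger than $e^{-O_\delta(d)}n$ with probability tending to one.
\end{theorem}

\begin{theorem}\label{thm:main2}
Let $\mu$ be any model and let $d=\max\{16,\dc(\mu,0,\eta)\}$.
\begin{enumerate}
\item[(a)] If $\eta=0$ and $\mu$ is $\delta$-bounded, then $d^*(\mu,0,0)=O_\delta(d\log d/\log\log d)$.
\item[(b)] For every $\eta$, we have $d^*(\mu,0,\eta+O(d/n))=O(d\log d/\log\log d)$.
\item[(c)] If $\eta=0$, then $d^*(\mu,0,0)=O(d\log d)$.
\end{enumerate}
As a function of $d$, each of the three bounds is optimal up to a constant factor.
\end{theorem}

Theorem~\ref{thm:main1} follows from Theorems~\ref{thm:two} and~\ref{thm:code}. Theorem~\ref{thm:main2} follows from Theorems~\ref{thm:worst}, \ref{thm:unbounded} and~\ref{thm:code2}. The proofs are in the appendix.

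\textbf{Notation}: We put $\gamma=1-\delta$. Logarithms are natural unless a base is shown. For a code $A$, the set $H_j=\{i:A_{ij}\neq0\}$ consists of the \emph{holders} of partition $j$. Note that $\sum_j|H_j|\leq n\kappa(A)$. Each hard model is built on a set of \emph{points}, and each worker \emph{sees} some of the points. The \emph{star} $\Sigma_y$ is the set of workers that see the point $y$. A set of workers is \emph{star-free} if it contains no star. The \emph{natural placement} divides the partitions equally among the points and stores the partitions of $y$ on $\Sigma_y$. It loses nothing when the set of stragglers is star-free.

\section{$\epsilon$-Approximate Gradient Code for General Stragglers}

In this section we consider $\delta$-bounded models. We first show that twice the coverage load can be necessary, and then construct a code for which it is sufficient.

\subsection{Minimum Computation Load}

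A set $T$ of workers \emph{blocks} a set $J$ of partitions if, whenever $S\cap T=\emptyset$, every vector in the row span of $A_S$ differs from $1$ by at least $1/10$ in some coordinate of $J$. For example, $H_j$ blocks $\{j\}$. This is the all-zero column of~\cite{wls}. The following lemma gives a second kind of blocking set.

\begin{lemma}\label{lm:three}
Let $j_1,j_2,j_3$ be distinct partitions, and let $x,x'$ be workers with $x\notin H_{j_3}$ and $x'\notin H_{j_1}$. Then at least one of the sets
\begin{equation}\label{eq:three}
(H_{j_1}\cup H_{j_2})\setminus\{x\},\qquad (H_{j_2}\cup H_{j_3})\setminus\{x'\},\qquad (H_{j_1}\cup H_{j_2}\cup H_{j_3})\setminus\{x,x'\}
\end{equation}
blocks $\{j_1,j_2,j_3\}$.
\end{lemma}

\begin{definition}
\emph{(Plane model)} Let $d-1$ be a prime power, let $m=d^2-d+1$, and let $m$ divide $n$. Take $n/m$ disjoint projective planes of order $d-1$. The workers are the lines, and each line sees its $d$ points. Each worker straggles independently with probability $\delta/2$, conditioned on the event that in every plane the stragglers are star-free and number at most $\delta m$.
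\end{definition}

This model is $\delta$-bounded, and its natural placement has load $d$ and never loses a partition.

\begin{theorem}\label{thm:two}
Let $\delta,\xi\in(0,1)$, let $C=1+6\log(2^{14}/\delta)$, and let $d$ be sufficiently large in terms of $\delta$ and $\xi$. In the plane model, every code with $\kappa(A)\leq(2-\xi)d$ satisfies
\begin{equation*}
\Prb\big[\err(A_S)>e^{-Cd}n\big]\geq1-\exp\big(-e^{-Cd}n\big).
\end{equation*}
\end{theorem}

The code is free to choose its own placement. The proof shows that this freedom does not help. A constant fraction of the partitions have too few holders to fill two stars. Those that fill no star can be lost. Among those that fill one star, we find many triples for which all three sets in~\eqref{eq:three} are star-free and can therefore straggle. An exponentially small error is the relevant scale here, because load $O_\delta(\log(1/\epsilon))$ achieves error $\epsilon$ in any $\delta$-bounded model.

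\subsection{Random Code Design}

We now turn a placement $B$ of load at most $d$ into a code. We identify each column of $B$ with its set of holders, and call it \emph{short} if it has at most $d^2$ of them.

\begin{definition}\label{def:rbc}
\emph{($(b,t,w,\Lambda)$-resampled batch code)} Let $k_0=\lceil n/b\rceil$ and $k=\lceil k_0/(1-2/d)\rceil$.
\begin{enumerate}
\item Draw $k$ independent \emph{candidates}. Each is the union of $t$ short columns of $B$ and $w$ single workers, all chosen independently and uniformly.
\item Reject every candidate containing a worker that lies in at least $\Lambda$ other candidates. If fewer than $k_0$ candidates remain, start again. Otherwise keep $k_0$ of them.
\item Divide the partitions into $k_0$ batches of size at most $b$, and store each batch on the workers of its own candidate. Each worker sends a linear combination of the gradient sums of its batches, with generic coefficients.
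\end{enumerate}
\end{definition}

Here generic means that a minor of the $n\times k_0$ coefficient matrix vanishes only if it vanishes identically as a polynomial in the coefficients. There are finitely many minors, so integer coefficients with this property exist.

\begin{lemma}\label{lm:load}
The code has load at most $b\Lambda$. Let $d\geq4$ and $\lambda=k(t(d+2)+w)/n$. If $\Lambda\geq\lambda$ and
\begin{equation}\label{eq:load}
(td^2+w)\,e^{-\lambda}(e\lambda/\Lambda)^{\Lambda}\leq1/d,
\end{equation}
then each attempt passes step 2 with probability at least $1/2$.
\end{lemma}

Call a set of $r\geq1$ candidates \emph{deficient} for $S$ if their union contains fewer than $r$ workers of $S$.

\begin{lemma}\label{lm:decode}
For every $S$, either $\err(A_S)=0$, or there is a deficient set $U$ with $\err(A_S)\leq b|U|$.
\end{lemma}

For the main theorem we take $t=2$, constant $b$, and $w=O_\delta(\log d)$. The $w$ single workers add little load, and they supply responding holders to all but a $d^{-3}$ fraction of the batches. The remaining batches rely on their two columns of $B$. These batches are so sparse that two choices resolve their collisions.

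\begin{theorem}\label{thm:code}
Fix $\delta\in(0,1)$. For every placement $B$ of load at most $d$, where $d\geq2$, there is a random code $A$ of load at most $2d+O_\delta(\sqrt{d\log d})$ such that every fixed $S$ with $|S|\geq(1-\delta)n$ satisfies
\begin{equation*}
\Prb_A\big[\err(A_S)>\lost(B_S)\big]\leq1/n .
\end{equation*}
\end{theorem}

Averaging over $S\sim\mu$ gives one matrix $A$ with $\Prb_S[\err(A_S)>\lost(B_S)]\leq1/n$. Taking $B$ to be an optimal placement proves the upper bound of Theorem~\ref{thm:main1}.

\section{$0$-Approximate Gradient Code for Worst-Case and Unbounded Stragglers}

Theorem~\ref{thm:main1} permits a small failure probability and assumes that a constant fraction of the workers respond. In this section we find the cost of removing each condition.

\subsection{Minimum Computation Load}

If decoding must never fail, then one blocking set is enough to defeat a code. Lemma~\ref{lm:three} then gives an unbounded ratio.

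\begin{theorem}\label{thm:worst}
For every $\delta\in(0,1)$ and every even $L\geq2$, there is a $\delta$-bounded model on $n=L^{2L}$ workers with
\begin{equation*}
\dc(\mu,0,0)\leq d:=n/L\qquad\text{and}\qquad d^*(\mu,0,0)>\delta n/3000=\Omega_\delta(d\log d/\log\log d).
\end{equation*}
\end{theorem}

When few workers respond, the obstruction is global. We argue in three steps: (i) a code that decodes from small sets has a large family of rows of low rank; (ii) in a family of sparse rows of low rank, many rows vanish on one large set of partitions; and (iii) in a suitable model, too many workers must store some partition of that set. The next three lemmas provide these steps. A \emph{transversal} of a family of sets is a choice of one element from each set.

\begin{lemma}\label{lm:rado}
Let $W$ be a subspace, $v$ a vector, and $(C_a)_{a\in N}$ a finite family of nonempty finite sets of vectors. Suppose that $W$ together with any transversal spans $v$. For $Y\subseteq N$, let $V(Y)$ be the span of $W$, $v$ and all $C_a$ with $a\in Y$. Then there is $Z\subseteq N$ such that
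\begin{enumerate}
\item[(i)] $\dim V(Z)-\dim V(Y)\leq|Z\setminus Y|$ for every $Y\subseteq Z$, and
\item[(ii)] $W$ together with any transversal of $(C_a)_{a\in Z}$ spans $v$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lm:rank}
Let $A$ have load $\kappa\geq1$, let $J$ be a set of partitions, and let $\pi$ be a probability distribution on workers. Suppose that the rows in the support of $\pi$, restricted to $J$, have rank at most $h$. Then for every $u\geq2\kappa$ there is $J'\subseteq J$ with $|J\setminus J'|\leq u$ and
\begin{equation*}
\pi(\text{workers that store no partition of }J')\geq e^{-2\kappa h/u}.
\end{equation*}
\end{lemma}

The hard models have the following form. The points are $[M]$, and $\mathcal{A}$ is a list of subsets of $[M]$, called \emph{atoms}, each of size at most $L$. Every atom has its own \emph{class} of $D$ workers. Every worker has a tuple $(y_1,\dots,y_L)\in[M]^L$, and it sees the points of its atom and of its tuple.

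\begin{lemma}\label{lm:tuples}
Let $\zeta>0$ and $D\geq L^2\zeta^{-2}(|\mathcal{A}|/M+L+1)$. The tuples can be chosen so that the following holds for every set $Z$ of at least $M/L^2$ classes and all functions $\phi_1,\dots,\phi_L:[M]\to[0,1]$. The average of $\prod_l\phi_l(y_l)$ over the workers of $Z$ is within $\zeta$ of $\prod_l\big(M^{-1}\sum_y\phi_l(y)\big)$.
\end{lemma}

\begin{theorem}\label{thm:unbounded}
Each of the following holds for infinitely many $d$.
\begin{enumerate}
\item[(a)] There is $\eta_0>0$, depending only on $d$, such that for infinitely many $n$ some model has $\dc(\mu,0,0)\leq d$ and $d^*(\mu,0,\eta_0)=\Omega(d\log d/\log\log d)$.
\item[(b)] For infinitely many $n$, some model has $\dc(\mu,0,0)\leq d$ and $d^*(\mu,0,0)=\Omega(d\log d)$.
\end{enumerate}
\end{theorem}

Since $\eta_0$ does not depend on $n$, part (a) applies to every sequence of codes with failure probability $o(1)$. These are the $0$-approximate codes of~\cite{wls}.

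\subsection{Random Code Design}

The resampled batch code matches these three lower bounds after a change of parameters.

\begin{theorem}\label{thm:code2}
Let $B$ be a placement of load at most $d$, where $d\geq16$, and let $\mathcal{S}=\{S:\lost(B_S)=0\}$.
\begin{enumerate}
\item[(a)] Some code of load $O_\delta(d\log d/\log\log d)$ has $\err(A_S)=0$ for all $S\in\mathcal{S}$ with $|S|\geq(1-\delta)n$.
\item[(b)] Some random code of load $O(d\log d/\log\log d)$ has $\Prb_A[\err(A_S)>0]=O(d/n)$ for each $S\in\mathcal{S}$.
\item[(c)] Some code of load $O(d\log d)$ has $\err(A_S)=0$ for all $S\in\mathcal{S}$.
\end{enumerate}
\end{theorem}

\section{Conclusion}

We compared the load needed to decode a gradient with the load needed to keep the data available, for arbitrary straggler distributions. If a constant fraction of the workers respond and a vanishing failure probability is allowed, the ratio is at most $2+o(1)$, and this is sharp. For exact recovery without one or both of these conditions, the largest ratio is $\Theta(\log d/\log\log d)$ or $\Theta(\log d)$, respectively. Our codes take a placement as input, and we have not studied the complexity of finding an optimal one. The numerical conditioning of the decoder, and the three regimes of Theorem~\ref{thm:main2} with $\epsilon>0$, also remain open.

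\appendix

\subsection{Proof of Lemma~\ref{lm:three}}
\begin{proof}
Suppose that none of the three sets blocks, and restrict all rows to the coordinates $j_1,j_2,j_3$. If $S$ avoids the first set, then no worker of $S$ other than $x$ stores $j_1$ or $j_2$. Since this set does not block, some multiple of row $x$ equals $(\alpha,\beta,0)$ with $\alpha,\beta\in(0.9,1.1)$. In the same way, some multiple of row $x'$ equals $(0,\alpha',\beta')$ with $\alpha',\beta'\in(0.9,1.1)$.

Since the third set does not block, there are $u,u'$ such that $u\alpha$, $u\beta+u'\alpha'$ and $u'\beta'$ all lie in $(0.9,1.1)$. The first and last conditions give $u,u'>9/11$. Then $u\beta+u'\alpha'>1.4$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}
\begin{proof}
Each star has $d$ workers, and two stars share at most one. Different planes are independent under $\mu$.

\textbf{Step 1: Small star-free sets can straggle.} We show that if $T$ is star-free and $|T|\leq6d$, then
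\begin{equation}\label{eq:p0}
\Prb[S\cap T=\emptyset]\geq p_0:=(\delta/2^{14})^{6d}.
\end{equation}
Let $T_0\neq\emptyset$ be the part of $T$ in one plane, and let $E$ be the conditioning event of that plane. Consider independent stragglers, given that all of $T_0$ straggles.

At most $12$ stars have more than $d/2$ workers in $T_0$, since $13$ such stars would give $|T_0|\geq13d/2-\binom{13}{2}>6d$. Each of these stars has a worker outside $T_0$, so all of them have a responding worker with probability at least $2^{-12}$. Some other star straggles entirely with probability at most $m2^{-d/2}$. More than $\delta m$ workers straggle with probability tending to zero as $d\to\infty$, because $6d=o(m)$. Hence $E$ has conditional probability at least $2^{-13}$.

Under $\mu$, the set $T_0$ therefore straggles with probability at least $(\delta/2)^{|T_0|}2^{-13}\geq(\delta/2^{14})^{|T_0|}$. Multiplying over the planes gives~\eqref{eq:p0}.

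\textbf{Step 2: Finding a blocking set.} Call $j$ \emph{light} if $|H_j|\leq(2-\xi/2)d$. By Markov's inequality, at least $\xi n/4$ partitions are light. A \emph{witness} is a set $J$ of at most three light partitions, together with a star-free set $T\subseteq\bigcup_{j\in J}H_j$ that blocks $J$. We claim that every set $\mathcal{J}$ of at least $\xi n/8$ light partitions contains a witness.

If $H_j$ is star-free for some $j\in\mathcal{J}$, then $(\{j\},H_j)$ is a witness. Otherwise choose for each $j\in\mathcal{J}$ a \emph{label} $y_j$ with $\Sigma_{y_j}\subseteq H_j$, and put
\begin{equation*}
Q_j=\{y:|H_j\cap\Sigma_y|\geq\xi d/8\}.
\end{equation*}
Note that $y_j\in Q_j$. If $Q_j$ had $q=\lceil32/\xi\rceil$ points, then $|H_j|\geq4d-\binom q2>2d$. So $|Q_j|\leq32/\xi$. The rows of a star have at most $2d^2$ nonzero entries, so each point lies in at most $16d/\xi$ of the sets $Q_j$. Consequently each $Q_j$ meets at most $512d/\xi^2$ of the sets $Q_{j'}$, itself included.

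Some plane contains the labels of $N\geq\xi m/8$ partitions of $\mathcal{J}$. Choose $j_1,j_2,j_3$ independently and uniformly from these partitions. When the labels are distinct, let $x$ be the line through $y_{j_1},y_{j_2}$ and $x'$ the line through $y_{j_2},y_{j_3}$. The line $x$ does not depend on $j_3$, and $x'$ does not depend on $j_1$. Hence the probability that two of the three sets $Q_j$ meet, or that $x\in H_{j_3}$, or that $x'\in H_{j_1}$, is at most
\begin{equation*}
\frac{3\cdot512d/\xi^2+2\cdot 2d}{N}=O\Big(\frac1{\xi^3d}\Big)<1 .
\end{equation*}
Fix a triple for which none of these events occurs.

Let $T$ be any of the sets in~\eqref{eq:three}. It is formed from two or three partitions. The stars of their labels are not contained in $T$, because each of them contains a removed line. Any other point $y$ lies in $Q_j$ for at most one of these partitions. For that partition,
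\begin{equation*}
|H_j\cap\Sigma_y|\leq|H_j|-|\Sigma_{y_j}|+1\leq(1-\xi/2)d+1 .
\end{equation*}
Each of the other partitions has fewer than $\xi d/8$ holders in $\Sigma_y$. Thus $|T\cap\Sigma_y|\leq(1-\xi/4)d+1<d$. All three sets are therefore star-free, and Lemma~\ref{lm:three} proves the claim.

\textbf{Step 3: Adding the errors.} Applying the claim repeatedly gives at least $\xi n/24$ witnesses with disjoint sets $J$. The set $T$ of a witness meets at most $6d$ planes. The workers of one plane store at most $2dm$ partitions, so a plane is met by at most $2dm$ witnesses. We can therefore select greedily $N_0\geq\xi n/(288d^2m)$ witnesses, no two of which meet the same plane.

The events that their sets $T$ straggle are independent, and each has probability at least $p_0$. By the Chernoff bound, at least $p_0N_0/2$ of them occur, except with probability $e^{-p_0N_0/8}$. Each one that occurs contributes at least $1/100$ to the squared error on its own coordinates. For large $d$ we have $p_0N_0/200>e^{-Cd}n$, which completes the proof.
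\end{proof}

\subsection{Proof of Lemma~\ref{lm:load}}
\begin{proof}
A worker in a kept candidate lies in at most $\Lambda$ candidates, which gives the load. At least $(1-1/d)n$ columns of $B$ are short. So a random short column contains a given worker with probability at most $d/((1-1/d)n)\leq(d+2)/n$.

Condition on one candidate. It has at most $td^2+w$ workers. For each of them, the number of other candidates containing it is binomial with mean at most $\lambda$. By the Chernoff bound and~\eqref{eq:load}, the candidate is rejected with probability at most $1/d$. By Markov's inequality, with probability at least $1/2$ at most $2k/d$ candidates are rejected, and then at least $k_0$ remain.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:decode}}
\begin{proof}
Let $G$ be the $|S|\times k_0$ coefficient matrix of the responding workers. If $G$ has rank $k_0$, every batch sum is recovered. Suppose that its rank is smaller. By genericity, the rank equals the size of a maximum matching in the nonzero pattern. By K\H{o}nig's theorem, there are a set $X$ of rows and a set $Y$ of columns that cover all nonzero entries and satisfy $|X|+|Y|=\operatorname{rank}G$.

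Let $U$ be the set of columns outside $Y$. They are supported on $X$, and $|X|<k_0-|Y|=|U|$. So $U$ is deficient. The columns of $U$ have rank at most $|X|$, so the columns of $Y$ are linearly independent modulo their span. Every kernel vector of $G$ thus vanishes on $Y$, which means that the row span contains the unit vector of each batch in $Y$. Adding these batches gives a vector that equals $1$ outside the batches of $U$ and $0$ on them. Its squared error is at most $b|U|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:code}}
The following conventions also apply to the proof of Theorem~\ref{thm:code2}. We may assume that $d$ exceeds a suitable constant, since increasing $d$ to a constant only changes the implied constants. We may also assume $n\geq\max\{b,d\}$, since otherwise the all-one matrix has small enough load and decodes from every nonempty $S$. Then $n/b\leq k\leq4n/b$. Moreover, a random short column belongs to a given set of $z$ columns with probability at most $2z/n$.

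\begin{proof}
Take
\begin{equation*}
b=\lceil8/\gamma\rceil,\qquad t=2,\qquad w=\lceil6\gamma^{-1}\log d\rceil,\qquad\Lambda=\big\lceil\lambda+4\sqrt{\lambda\log d}\,\big\rceil .
\end{equation*}
Then $b\leq d$, $k\leq\gamma n/2$ and $k=(1+O_\delta(1/d))n/b$. Hence $b\lambda=2d+O_\delta(\log d)$ and $b\Lambda=2d+O_\delta(\sqrt{d\log d})$. Also $e^{-\lambda}(e\lambda/\Lambda)^\Lambda\leq d^{-16/3}$, so~\eqref{eq:load} holds.

Fix $S$ with $|S|\geq\gamma n$, and consider one attempt of step 1. If some set of $r$ candidates is deficient, then there is a set $T$ of $r-1$ workers such that all these candidates avoid $S\setminus T$. Fix $r$ with $\lost(B_S)/b<r\leq k$, and fix $T$.

A column of $B$ that avoids $S\setminus T$ is either lost or meets $T$. There are at most $\lost(B_S)+rd\leq2rd$ such columns. Moreover $|S\setminus T|\geq\gamma n/2$. So one candidate avoids $S\setminus T$ with probability at most
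\begin{equation*}
\Big(\frac{4rd}{n}\Big)^2\Big(1-\frac\gamma2\Big)^w\leq\frac{16r^2}{dn^2}.
\end{equation*}
For $r\leq n/2$ we have $\binom n{r-1}\leq\frac{2r}{n}\binom nr$. The probability that some set of more than $\lost(B_S)/b$ candidates is deficient is therefore at most
\begin{equation*}
\sum_{r=1}^k\binom n{r-1}\binom kr\Big(\frac{16r^2}{dn^2}\Big)^r\leq\frac2n\sum_{r\geq1}r\Big(\frac{16e^2}{d}\Big)^r\leq\frac1{2n}.
\end{equation*}
By Lemma~\ref{lm:load}, conditioning on passing step 2 at most doubles this probability. When there is no such deficient set, Lemma~\ref{lm:decode} gives $\err(A_S)\leq\lost(B_S)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:worst}}
\begin{proof}
There are $L^2$ points. The workers are all $L$-tuples of points, and each worker sees its entries. Let $\mu$ be uniform on the sets $S$ whose complement is star-free and has size at most $\delta n$. The natural placement has load $L\cdot n/L^2=d$ and loses nothing. Since $\log d\leq2L\log L$, we have $L=\Omega(\log d/\log\log d)$.

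Suppose that $\kappa(A)\leq\delta n/3000$. Call $j$ light if $|H_j|\leq\delta n/300$. At least $0.9n$ partitions are light. For light $j$, let
\begin{equation*}
Q_j=\{y:|H_j\cap\Sigma_y|\geq|\Sigma_y|/4\}.
\end{equation*}
We claim that $|Q_j|<L/2$. Otherwise choose $Q\subseteq Q_j$ of size $L/2$, and let $X$ count the entries of a uniformly random worker that lie in $Q$. Then $X$ is binomial with mean $1/2$, so $\mathbb{E}X^2\leq1$. A star contains a fraction $1-(1-L^{-2})^L\geq1/(2L)$ of the workers. Hence
\begin{equation*}
\mathbb{E}[X\,1_{H_j}]\geq\frac L2\cdot\frac14\cdot\frac1{2L}=\frac1{16}.
\end{equation*}
The Cauchy--Schwarz inequality gives $|H_j|\geq n/256$, which contradicts lightness.

For each pair of light partitions $j,j'$, fix a worker $x(j,j')$ that sees all of $Q_j\cup Q_{j'}$. Choose $j_1,j_2,j_3$ independently and uniformly from $[n]$. With probability at least $1-0.3-3/n-2\kappa(A)/n>0$, they are light and distinct, $x=x(j_1,j_2)$ does not store $j_3$, and $x'=x(j_2,j_3)$ does not store $j_1$. Fix such a triple.

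Let $T$ be any of the sets in~\eqref{eq:three}. If $y\in Q_j$ for one of the partitions forming $T$, then $\Sigma_y$ contains a removed worker. Otherwise $T$ contains less than three quarters of $\Sigma_y$. Thus $T$ is star-free, and $|T|\leq\delta n$. The complement of each of the three sets is therefore in the support of $\mu$. By Lemma~\ref{lm:three}, one of these complements has positive error.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:rado}}
We use Rado's theorem~\cite{rado}: a finite family of finite sets of vectors has a linearly independent transversal if, for every $r$, any $r$ of the sets together span a space of dimension at least $r$.

\begin{proof}
Let $Z$ minimize $\dim V(Z)-|Z|$ over the subsets of $N$. Comparing $Z$ with its subsets gives (i). Comparing it with its supersets gives $\dim V(Z\cup Y)-\dim V(Z)\geq|Y|$ for all $Y\subseteq N\setminus Z$. By Rado's theorem in the quotient by $V(Z)$, the sets indexed by $N\setminus Z$ have a transversal that is linearly independent modulo $V(Z)$.

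Combine it with any transversal of the sets indexed by $Z$. By hypothesis, $v$ is a linear combination of these vectors and an element of $W$. Reducing this relation modulo $V(Z)$ shows that the coefficients indexed by $N\setminus Z$ vanish. This is (ii).
\end{proof}

\subsection{Proof of Lemma~\ref{lm:rank}}
\begin{proof}
Start with $F$ equal to the support of $\pi$. Suppose that the workers of $F$ together store more than $u$ partitions of $J$. Each worker stores at most $\kappa$ partitions, so one of these partitions has holders of mass at most $(\kappa/u)\pi(F)$ in $F$. Delete these holders from $F$.

This multiplies $\pi(F)$ by at least $1-\kappa/u\geq e^{-2\kappa/u}$. It also lowers the rank of the rows of $F$ on $J$, because a coordinate that was nonzero on their span is now zero. The process therefore stops after at most $h$ steps. Let $J'$ be the set of partitions of $J$ that no remaining worker stores.
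\end{proof}

\subsection{Proof of Lemma~\ref{lm:tuples}}
\begin{proof}
Choose the tuples independently and uniformly. For fixed $Z$ and fixed functions with values in $\{0,1\}$, Hoeffding's inequality bounds the probability of a deviation larger than $\zeta$ by
\begin{equation*}
2\exp(-2\zeta^2DM/L^2)\leq2\exp\big(-2(|\mathcal{A}|+ML+M)\big).
\end{equation*}
There are at most $2^{|\mathcal{A}|+ML}$ choices of $Z$ and the functions, so some choice of tuples works for all of them. The deviation is linear in each $\phi_l$, so the bound extends to values in $[0,1]$ by convexity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unbounded}}
In both parts, $L$ is a large power of two and $M$ is any multiple of $L^6$. We specify $\mathcal{A}$ and $\zeta$, let $D$ be the least multiple of $L$ allowed in Lemma~\ref{lm:tuples}, and take the tuples from that lemma. Then $n=|\mathcal{A}|D$. In both parts $n/M$ is an integer that depends only on $L$, and the natural placement has load at most $d:=2Ln/M$. Put $\theta=10^{-5}$. We assume that a code with the required guarantee has load
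\begin{equation}\label{eq:kappa}
\kappa\leq\theta Ld/2=\theta L^2n/M ,
\end{equation}
and derive a contradiction. Note that~\eqref{eq:kappa} implies $\kappa\leq\theta n/L^4$.

\begin{proof}[Proof of part (a)]
Let the atoms partition $[M]$ into $M/L$ sets of size $L$, and let $\zeta=(2L^2)^{-L}$. Then $d=2D=L^{O(L)}$, so $L=\Omega(\log d/\log\log d)$. The model is the equal mixture of two distributions:
\begin{itemize}
\item under $\mu_1$, each point independently selects a uniform worker of its star, and $S$ is the set of selected workers;
\item under $\mu_2$, the set $S$ consists of one uniform worker from each class, chosen independently.
\end{itemize}
In both cases $S$ meets every star, so $\dc(\mu,0,0)\leq d$. Let $K=LD$, so that $K\geq2\kappa$, and let
\begin{equation*}
\eta_0=\tfrac1{10}\min\{(K+1)^{-2LK},D^{-K}\}.
\end{equation*}
The code fails with probability at most $2\eta_0$ under each of $\mu_1$ and $\mu_2$. Let $J=\{j:|H_j|\leq K\}$, so that $|J|\geq n/2$.

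\textbf{Step 1: Labels.} Suppose that $H_j$ is star-free for some $j\in J$. The workers of $H_j$ see at most $2LK$ points. Under $\mu_1$, each of these points selects a worker outside $H_j$ with probability at least $1/(K+1)$. Then $j$ is lost with probability larger than $2\eta_0$, which is impossible. Hence every $j\in J$ has a label, that is, a point whose star is contained in $H_j$. Fix one label for each $j$.

\textbf{Step 2: Many classes of low rank.} For $j\in J$, let $N_j$ be the set of at most $K$ classes that meet $H_j$. Call $j$ \emph{stable} for a transversal $S$ of the classes if every transversal that agrees with $S$ outside $N_j$ has zero error. Under $\mu_2$, given the choices outside $N_j$, each completion has probability at least $D^{-K}$. So $j$ is unstable with probability at most $2\eta_0D^K\leq1/5$. Fix a transversal $S$ for which at least $n/4$ partitions are stable.

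For each stable $j$, apply Lemma~\ref{lm:rado} to the rows of the classes in $N_j$, with $v=1_n$ and with $W$ spanned by the rows of $S$ outside $N_j$. Let $Z_j$ be the resulting set of classes, and let $Z=\bigcup_jZ_j$.

The space $W$ vanishes at coordinate $j$. By (ii), some class of $Z_j$ consists entirely of holders of $j$. A class can have this property for at most $\kappa$ partitions, so $|Z|\geq n/(4\kappa)\geq M/L^2$.

Now start with the span of $1_n$ and the rows of $S$, and add the rows of the sets $Z_j$ one set at a time. Apply (i) with $Y$ equal to the part of $Z_j$ that has already been added. It shows that each step raises the dimension by at most the number of new classes. So the rows of $Z$ have rank at most $1+|S|+|Z|\leq3M/L$.

\textbf{Step 3: Contradiction.} Let $p(y)$ be the fraction of $J$ with label $y$. A worker of $\Sigma_y$ stores all these partitions, so $p(y)\leq2\kappa/n\leq L^2/M$. Thus $\phi=Mp/L^2$ takes values in $[0,1]$, and its mean is $L^{-2}$. Let $\pi$ be the distribution on the workers of $Z$ that is proportional to the weight $\prod_l\phi(y_l)$. By Lemma~\ref{lm:tuples}, the average weight is at least $L^{-2L}/2$.

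Apply Lemma~\ref{lm:rank} with $h=3M/L$ and $u=n/4$. It gives $J'\subseteq J$ with $|J'|\geq|J|/2$ such that the workers storing nothing of $J'$ have mass at least $e^{-24\theta L}$. The tuple of such a worker contains no label of $J'$. These labels have $p$-mass at least $1/2$, so setting $\phi$ to zero on them leaves a function of mean at most $1/(2L^2)$. By Lemma~\ref{lm:tuples}, the same workers have mass at most
\begin{equation*}
\frac{(2L^2)^{-L}+\zeta}{L^{-2L}/2}=4\cdot2^{-L}.
\end{equation*}
For large $L$ this is smaller than $e^{-24\theta L}$, a contradiction.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $\ell=\log_2L$. For $0\leq i\leq3\ell$, put $r_i=\lfloor L/(i+1)\rfloor\geq L/(2(i+1))$.

\textbf{Step 1: The model.} The atoms are the $M$ singletons and the point sets of $2^{L+1}M$ independent uniform $L$-tuples. Fix a set of at least $2^{-i}M$ points. The first $r_i$ entries of a random tuple are distinct points of this set with probability at least $2^{-(i+1)r_i}\geq2^{-L}$. So the probability that no atom has $r_i$ points in the set is at most $e^{-2M}$. By a union bound, we can fix the atoms so that, for all $i\leq3\ell$, every set of at least $2^{-i}M$ points contains $r_i$ points of some atom.

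For $i\leq2\ell$, any set of at most $2^{-i}M$ points can now be covered by at most
\begin{equation}\label{eq:cover}
h_i:=8(i+1)2^{-i}M/L
\end{equation}
atoms. Indeed, choose atoms greedily. For $i\leq z<3\ell$, at most $(z+2)2^{-z}M/L+1$ atoms are chosen while the number of uncovered points lies in $(2^{-z-1}M,2^{-z}M]$. The last $M/L^3$ points are covered by singletons. The total is at most $(2i+6)2^{-i}M/L+3\ell+M/L^3\leq h_i$.

Let $\zeta=2^{-L-1}$. Then $d=2^{O(L)}$, so $L=\Omega(\log d)$. Let $\mu$ be uniform on all sets $S$ that meet every star. Then $\dc(\mu,0,0)\leq d$.

For a set $J$ of partitions, let $P(J)$ be the set of points whose stars are contained in $\bigcup_{j\in J}H_j$. We use the following fact.
\begin{itemize}
\item[($*$)] If some workers together see all of $P(J)$, then their rows, restricted to $J$, span the all-one vector. In particular, they together store all of $J$.
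\end{itemize}
To see this, add all workers that store nothing of $J$. The resulting set meets every star, so it has zero error, and the added rows vanish on $J$.

\textbf{Step 2: Halving $P(J)$.} Let $u_i=n/(4(i+1)^2)$, so that $\sum_iu_i<n/2$. We construct sets $[n]=J_0\supseteq J_1\supseteq\dots\supseteq J_{2\ell}$ with
\begin{equation*}
|P(J_i)|\leq2^{-i}M\qquad\text{and}\qquad|J_i\setminus J_{i+1}|\leq u_i .
\end{equation*}
All of them have size at least $n/2$.

Given $J_i$ with $i<2\ell$, choose a set $Y\supseteq P(J_i)$ of exactly $2^{-i}M$ points, and cover it by at most $h_i$ atoms. By ($*$), Lemma~\ref{lm:rado} applies to the rows of their classes restricted to $J_i$, with $W=0$ and $v$ the all-one vector. Let $Z$ be the resulting set of classes. By (i), the rows of $Z$ have rank at most $|Z|+1\leq2h_i$ on $J_i$. By (ii), a transversal of $Z$ stores all of $J_i$, so $|Z|\geq n/(2\kappa)\geq M/L^2$.

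Write $r=r_i$, and note that $\zeta\leq\frac12 2^{-(i+1)r}$. Let $\pi$ be uniform on the workers of $Z$ whose tuples have their first $r$ entries in $Y$. By Lemma~\ref{lm:tuples}, they form at least a fraction $\frac12 2^{-ir}$ of the workers of $Z$. Since $u_i\geq2\kappa$, Lemma~\ref{lm:rank} gives $J_{i+1}\subseteq J_i$ with $|J_i\setminus J_{i+1}|\leq u_i$, such that the set $F$ of workers storing nothing of $J_{i+1}$ satisfies
\begin{equation}\label{eq:mass}
\pi(F)\geq e^{-4\kappa h_i/u_i}\geq\exp\big(-128\theta(i+1)^32^{-i}L\big)>\exp\Big(-\frac{L}{4(i+1)}\Big).
\end{equation}
Here we used~\eqref{eq:kappa}, \eqref{eq:cover} and $(i+1)^42^{-i}\leq41$.

We have $P(J_{i+1})\subseteq P(J_i)\subseteq Y$, and no worker of $F$ sees a point of $P(J_{i+1})$. If $|P(J_{i+1})|>|Y|/2$, then Lemma~\ref{lm:tuples}, applied to the indicator of $Y\setminus P(J_{i+1})$ in the first $r$ entries, gives
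\begin{equation*}
\pi(F)\leq\frac{\frac32 2^{-(i+1)r}}{\frac12 2^{-ir}}=3\cdot2^{-r}\leq e^{-r/2}\leq\exp\Big(-\frac{L}{4(i+1)}\Big).
\end{equation*}
This contradicts~\eqref{eq:mass}. Hence $|P(J_{i+1})|\leq2^{-i-1}M$.

\textbf{Step 3: Contradiction.} The set $P(J_{2\ell})$ has at most $M/L^2$ points, so some set of at most $M/L^2$ workers sees all of it. By ($*$), these workers store at least $n/2$ partitions. By~\eqref{eq:kappa}, they store at most $\theta n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:code2}}
\begin{proof}
We use the conventions stated before the proof of Theorem~\ref{thm:code}. Let $\tau=\lceil4\log d/\log\log d\rceil$. For large $d$ we have $\tau^{\tau-2}\geq400d^2$ and $(e/\tau)^\tau\leq1/(2d^3)$. By Lemma~\ref{lm:decode}, it suffices to exclude deficient sets.

We begin with an estimate for parts (a) and (c). Suppose that $r$ candidates are deficient for some $S\in\mathcal{S}$. Every column of $B$ meets $S$, so all $tr$ columns sampled for these candidates meet one set of $r$ workers. A set of $r$ workers meets at most $rd$ columns. In one attempt, the probability that this happens for some $S\in\mathcal{S}$ and some $r$ candidates is thus at most
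\begin{equation}\label{eq:small}
\binom nr\binom kr\Big(\frac{2rd}n\Big)^{tr}\leq\Big[4e^2d^2\Big(\frac{2rd}{n}\Big)^{t-2}\Big]^r .
\end{equation}

\textbf{Part (a).} Take $b=\lceil8/\gamma\rceil$, $t=\tau$, $w=\lceil12d\tau/\gamma\rceil$ and $\Lambda=\lceil2\lambda\rceil$. Then $\lambda\geq d\tau$, so~\eqref{eq:load} holds, and the load is $O_\delta(d\tau)$.

The sum of~\eqref{eq:small} over $r\leq n/(2d\tau)$ is at most $\sum_{r\geq1}(e^2/100)^r<0.1$. Now suppose that $r>n/(2d\tau)$ candidates are deficient for a set $S$ with $|S|\geq\gamma n$. Since $r\leq k\leq\gamma n/2$, their $wr\geq6n/\gamma$ single workers all avoid some set of at least $\gamma n/2$ workers. A union bound over this set and the set of candidates gives probability at most $4^ne^{-3n}<0.2$. By Lemma~\ref{lm:load}, some outcome passes step 2 and has no deficient set of either kind.

\textbf{Part (b).} Take $b=10^4d$, $t=2$, $w=0$ and $\Lambda=\tau$. Then $\lambda\leq1$, so~\eqref{eq:load} holds, and the load is $O(d\tau)$.

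Fix $S\in\mathcal{S}$, and assign each column of $B$ to one of its holders in $S$. Each worker receives at most $d$ columns. Divide the workers greedily into groups, so that each group receives at most $2d$ columns and all groups but one receive at least $d$. After adding empty groups, there are exactly $g=\lceil2n/d\rceil\leq3n/d$ groups. If $r$ candidates are deficient, then their $2r$ sampled columns are assigned to at most $r-1$ groups. Since $k\leq4n/b\leq g/2$, a deficient set exists with probability at most
\begin{equation*}
\sum_{r=1}^k\binom g{r-1}\binom kr\Big(\frac{4rd}n\Big)^{2r}\leq\frac2g\sum_{r\geq1}r\Big(\frac{16e^2gkd^2}{n^2}\Big)^r\leq\frac2g\sum_{r\geq1}r\,(0.15)^r\leq\frac d{2n}.
\end{equation*}
Conditioning on passing step 2 at most doubles this probability.

\textbf{Part (c).} Take $b=16d$, $t=2+\lceil\log_2(400d^2)\rceil$, $w=0$ and $\Lambda=6t$. Then $\lambda\leq t$, so~\eqref{eq:load} holds, and the load is $O(d\log d)$. For every $r\leq k$ we have $2rd/n\leq1/2$. Hence the sum of~\eqref{eq:small} over all $r$ is less than $0.1$. By Lemma~\ref{lm:load}, some outcome passes step 2 and has no deficient set for any $S\in\mathcal{S}$.
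\end{proof}

\end{document}
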